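# Chow Tests in Long Autoregressions: Truncation Error and Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many lags an autoregression needs for the Chow test to have the correct size. Existing theory for a growing lag order $p$ requires a mean squared truncation error of order $o(1/n)$, which excludes long memory. For stationary Gaussian series with memory parameter $d\in[0,1/2)$, and $p\to\infty$ with $p=o(n^{2/3})$, we show that the test is asymptotically exact if and only if this error is $o(p^{-1/2})$ and $p/n^{4d/(1+4d)}\to\infty$. The first condition is automatic under weak smoothness. The second is a sharp threshold for spurious breaks, at which the limit is a normal variable plus an independent scaled chi-square. One lag sequence gives a valid test for every $d$. Leaving the intercept untested removes the threshold for $d<1/4$ and lowers it to $n^{(8d-2)/(8d-1)}$ for $d>1/4$.

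## 1. Introduction

This paper gives a necessary and sufficient condition for the Chow (1960) test to have the correct asymptotic size in an autoregression of growing order $p$. The errors of such a regression contain the truncated part $r_t$ of the conditional mean. They are therefore serially correlated, and the test may report a break in a stationary series.

Gupta and Seo (2023) developed the theory of the Chow test as $p\to\infty$, using the centering and scaling of de Jong and Bierens (1994) and Hong and White (1995). Their Assumption 2 requires $Er_t^2=o(1/n)$, in the tradition of Berk (1974), and their autoregressive example also needs $p^3=o(n)$. Gupta and Seo (2025) retain the assumption when the break date is unknown. It allows the regression error to be treated as a martingale difference, but it is demanding. Under long memory $Er_t^2$ is at least of order $1/p$, so no lag order meets it. Yet the Chow test compares two fits of the same misspecified model, and under the null both have the same target. How much truncation error can it really tolerate?

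We answer this for Gaussian series with memory parameter $d$. Up to smaller terms, the Wald statistic is
$$
p+\sqrt{2p}\,N+2p\,\frac{Er_t^2}{\sigma^2}+\kappa\Big(\frac np\Big)^{2d}Z^2 ,
$$
where $N$ and $Z$ are independent standard normals, $\sigma^2$ is the innovation variance and $\kappa$ is explicit. The requirement $Er_t^2=o(1/n)$ is thus replaced by $Er_t^2=o(p^{-1/2})$, which does not involve the sample size. Long memory adds one inflated degree of freedom, which is harmless exactly when $p$ grows faster than $n^{4d/(1+4d)}$. This exponent approaches $2/3$ as $d\to1/2$, and our results hold throughout the range $p=o(n^{2/3})$.

Spurious breaks under long memory are well documented for models of fixed dimension, see Kuan and Hsu (1998) and Krämer and Sibbertsen (2002). The usual remedy is to change the normalization or critical values according to $d$, as in Hidalgo and Robinson (1996) and Shao (2011). A factor like $(n/p)^{2d}$ also makes the KPSS statistic diverge, with $p$ a bandwidth (Lee and Schmidt, 1996). Here it competes with sampling noise of order $\sqrt p$, so adding lags restores the ordinary critical values. Poskitt (2007) studies autoregressive approximation under long memory. Closest in spirit are Chang and Park (2002) and Paparoditis and Politis (2018), who show that the augmented Dickey–Fuller test does not need the classical lower bound on its lag order. We know of no such result for a growing number of restrictions.

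We assume Gaussianity, a known break date and a nonrandom lag order. In particular, we do not cover the conditional heteroskedasticity that Gupta and Seo allow, so the effects found here are due to truncation alone.

Section 2 sets out the model, and Section 3 contains the asymptotic theory. Section 4 discusses the choice of $p$ and the Eicker–White statistic. Section 5 treats the test of the slope coefficients. Proofs are in two appendices.

## 2. Chow Test in a Truncated Autoregression

We observe
$$
y_t=\mu+u_t+\mu_n1\{t>n_1\},\qquad t=1-p,\dots,n,
$$
where $n_1=[n\gamma]$ and $\gamma\in(0,1)$ is fixed. The null hypothesis $\mathcal H_0$ is $\mu_n=0$, so that $y_t$ is stationary. Unless indicated otherwise, $\int$ means $(2\pi)^{-1}\int_{-\pi}^{\pi}d\lambda$, and a spectral density integrates to the variance.

**Assumption 1.** *The process $u_t$ is stationary and Gaussian, with mean zero and spectral density $f(\lambda)=|1-e^{i\lambda}|^{-2d}h(\lambda)$. Here $0\le d<1/2$, and $h$ is positive, even, periodic and Hölder continuous of order $1/6$.*

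**Assumption 2.** *As $n\to\infty$, $p\to\infty$ and $p^3/n^2\to0$.*

Assumption 1 covers Gaussian ARMA models and ARFIMA models with $d\in(0,1/2)$, provided their lag polynomials have no unit roots. It also allows nowhere differentiable $h$.

Regress $y_t$ on a constant and $y_{t-1},\dots,y_{t-p}$. Let $RSS_r$ be the residual sum of squares over $t=1,\dots,n$. Let $RSS_u$ be the total from separate regressions over $J_1=\{1,\dots,n_1\}$ and $J_2=\{n_1+1,\dots,n\}$. Define
$$
W_n=\frac{RSS_r-RSS_u}{RSS_u/n},\qquad \mathcal Q_n=\frac{W_n-p}{\sqrt{2p}} .
$$
This is the homoskedastic form of the Wald statistic in Gupta and Seo (2023). The test compares $W_n$ with a $\chi^2_{p+1}$ quantile, or asymptotically equivalently $\mathcal Q_n$ with a normal quantile. We call it *exact* if its rejection probability under $\mathcal H_0$ tends to the nominal level.

Let $\sigma_p^2$ and $\sigma^2$ be the mean squared errors of predicting $u_t$ from $p$ lags and from the entire past. The difference $r_t$ between the two predictors has $Er_t^2=\sigma_p^2-\sigma^2$. We measure truncation by
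$$
\Delta_p=\log(\sigma_p^2/\sigma^2)=\{1+o(1)\}\,Er_t^2/\sigma^2 .
$$

## 3. Asymptotic Distribution of $\mathcal Q_n$

### 3.1 Asymptotic Null Distribution

Put
$$
c_d=\frac{\Gamma(1-d)}{\Gamma(1-2d)},\qquad \kappa=\frac{c_d\{\gamma^{2d}+(1-\gamma)^{2d}-1\}}{(1+2d)\Gamma(1+d)}>0 .
$$

**Theorem 3.1.** *Let Assumptions 1–2 and $\mathcal H_0$ hold. On a possibly enlarged probability space there are independent variables $N_n\overset d\to\mathcal N(0,1)$ and $Z_n\sim\mathcal N(0,1)$ such that*
$$
W_n=p+\sqrt{2p}\,N_n+2p\Delta_p+\kappa(n/p)^{2d}Z_n^2+o_p\big(\sqrt p+p\Delta_p+(n/p)^{2d}\big).\tag{3.1}
$$

**Corollary 3.1.** *Under the same conditions, the Chow test is exact if and only if*
$$
\sqrt p\,\Delta_p\to0\qquad\text{and}\qquad p/n^{4d/(1+4d)}\to\infty .\tag{3.2}
$$
*If $\sqrt p\,\Delta_p\to\infty$ or $p/n^{4d/(1+4d)}\to0$, it rejects with probability tending to one. If $\sqrt{2p}\,\Delta_p\to a<\infty$ and $p/n^{4d/(1+4d)}\to c\in(0,\infty)$, then*
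$$
\mathcal Q_n\overset d\to N+a+2^{-1/2}\kappa c^{-2d-1/2}Z^2,
$$
*with $N,Z$ independent standard normals.*

The next result shows when the first part of (3.2) binds.

**Proposition 3.1.** *Let Assumption 1 hold and let $\alpha\in[1/6,1)$.*

*(i) If $h$ is Hölder continuous of order $\alpha$, then $\Delta_p=O(p^{-2\alpha}+p^{-1})$.*

*(ii) If $d=0$ and $1/h(\lambda)=10+\sum_{j\ge0}2^{-j\alpha}\cos(2^j\lambda)$, which is Hölder of order $\alpha$, then $\Delta_p\asymp p^{-2\alpha}$.*

*(iii) If $d>0$, then $\liminf p\Delta_p>0$.*

With short memory and Hölder order above $1/4$, the test is therefore exact however slowly $p$ diverges. The order $1/4$ cannot be lowered: for the series in (ii) with $\alpha\le1/4$, no sequence allowed by Assumption 2 gives an exact test.

### 3.2 Local Alternatives

Long memory is most easily confused with a shift in the mean, so we consider
$$
\mathcal H_\ell:\quad \tau_n:=c_d\{n\gamma(1-\gamma)/h(0)\}^{1/2}p^{-d}\mu_n=O(p^{1/4}).
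$$

**Theorem 3.2.** *Under Assumptions 1–2 and $\mathcal H_\ell$, (3.1) holds with $\kappa(n/p)^{2d}Z_n^2$ replaced by $\{\kappa^{1/2}(n/p)^dZ_n-\tau_n\}^2$. If also (3.2) holds and $\tau_n^2/\sqrt{2p}\to\tau$, then $\mathcal Q_n\overset d\to\mathcal N(\tau,1)$.*

The test thus detects shifts of order $p^{1/4+d}/\sqrt n$. Taking $p$ just above the threshold in (3.2) brings this within an arbitrarily slowly diverging factor of $n^{d-1/2}$, the order of the standard deviation of the sample mean.

## 4. Lag Order and Robust Testing

### 4.1 Discussion

The following calculation explains the term $2p\Delta_p$. Let $d=0$, let $f_p$ be the spectral density of the population AR($p$) fit, and let $K$ be the sum of squared moduli of the first $p$ orthonormal polynomials of $f$. The main part of the trace of the long-run variance of the standardized score is
$$
\int Kf^2/f_p=p+\int K(f-f_p)^2/f_p .
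$$
There is no term linear in $f-f_p$, because the two densities share their first $p$ autocovariances. The quadratic term is about $2p\Delta_p$.

Under long memory the autoregressive filter leaves a pole of the form $(p|\lambda|)^{-2d}$ in the error spectrum. The intercept responds to frequencies of order $1/n$, which produces $(n/p)^{2d}$.

For $h$ of Hölder order above $1/4$ and $p=[n^a]$, the table gives the values of $d$ for which the test is exact. Its second row anticipates Section 5.

| Coefficients tested | $a=1/4$ | $a=1/3$ | $a=1/2$ | any $a\in(0,2/3)$ |
|---|---|---|---|---|
| All | $d<1/12$ | $d<1/8$ | $d<1/4$ | $d<a/(4-4a)$ |
| Slopes only | $d<7/24$ | $d<5/16$ | $d<3/8$ | $d<1/4+a/(8-8a)$ |

The rate $n^{1/4}$, which Koenker (1988) found typical of applied work, protects the full test only against mild long memory. The choice $p=[n^{2/3}/\log n]$ makes it exact for every $d\in[0,1/2)$, with no estimate of $d$.

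### 4.2 Eicker–White Test Statistic

The heteroskedasticity-robust statistic has the same distortions.

**Proposition 4.1.** *If also $p^3\log^2n=o(n)$, then Theorem 3.1 and Corollary 3.1 hold for the Wald statistic that uses the Eicker–White variance estimator with unrestricted residuals.*

## 5. Wald Test for the Slope Coefficients

The last term of (3.1) comes from the intercept, so it is natural to leave the intercept untested. Let $RSS_s$ come from the regression with common slopes and a separate intercept in each regime, and let $W_n^s=(RSS_s-RSS_u)/(RSS_u/n)$. Define
$$
\rho_n=\begin{cases}1,&d<1/4,\\ \log(n/p),&d=1/4,\\ (n/p)^{4d-1},&d>1/4.\end{cases}
$$

**Theorem 5.1.** *Under Assumptions 1–2 and either $\mathcal H_0$ or $\mathcal H_\ell$,*
$$
W_n^s=p+\sqrt{2p}\,N_n+2p\Delta_p+\Lambda_n+o_p(\sqrt p+p\Delta_p+\rho_n),
$$
*where $\Lambda_n\ge0$ is independent of $N_n$ and $\Lambda_n=O_p(\rho_n)$. If $d>1/4$, then*
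$$
\Lambda_n/\rho_n\overset d\to c_d^4\gamma(1-\gamma)\mathcal R^2/(1-2d),
$$
*where $\mathcal R$ is the Rosenblatt-type variable in (A.11). Its law is continuous and depends only on $d$ and $\gamma$.*

**Corollary 5.1.** *The slope test is exact if $\sqrt p\,\Delta_p\to0$ and $\rho_n=o(\sqrt p)$. For $d\ne1/4$ these conditions are also necessary.*

The second condition is automatic for $d<1/4$. For $d>1/4$ it says that $p/n^{(8d-2)/(8d-1)}\to\infty$.

## Appendix A. Proofs of Theorems

### A.1 Notation and auxiliary results

Constants $C$ depend only on $f$, $\gamma$ and the bound in $\mathcal H_\ell$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm, and put $\|V\|_2=(E\|V\|_F^2)^{1/2}$. We may take $\mu=0$. Set $z=e^{i\lambda}$ and $w=|1-z|^{-2d}$.

Let $a_k$ be the prediction error polynomial of order $k$, with $a_k(0)=1$. Put $\varphi_k^*=a_k/\sigma_k$, $\varphi_k(z)=z^k\varphi_k^*(1/z)$ and $g_k=|\varphi_k|^2f$. We use the following standard facts (Simon, 2005, Chapters 1–2).

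- The $\varphi_k$ are orthonormal for the weight $f$, and $\varphi_0,\dots,\varphi_p$ are also orthonormal for $|\varphi_p|^{-2}$.
- The polynomial $a_k$ has no zeros in the closed unit disc, and $\log\sigma^2=\int\log f$. Hence $\Delta_p=\int(g_p-1-\log g_p)$.
- The kernel $K_k(z,\zeta)=\sum_{j<k}\varphi_j(z)\overline{\varphi_j(\zeta)}$ obeys the Christoffel–Darboux formula
$$
(1-z\bar\zeta)K_k(z,\zeta)=\varphi_k^*(z)\overline{\varphi_k^*(\zeta)}-\varphi_k(z)\overline{\varphi_k(\zeta)}.
$$

Let $\omega_k(\lambda)=\{|\lambda|+1/(k+1)\}^d$. The three lemmas below are proved in Appendix B.

**Lemma A.1.** *(i) $C^{-1}\omega_k\le|\varphi_k|\le C\omega_k$ and $|d\varphi_k(e^{i\lambda})/d\lambda|\le Ck\omega_k$.*

*(ii) $g_k(\lambda)\to1$ uniformly as $k|\lambda|\to\infty$. If $d=0$, the convergence is uniform over all $\lambda$ as $k\to\infty$.*

*(iii) $\varphi_k(1)\sim c_dh(0)^{-1/2}k^{-d}$.*

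Part (i) implies
$$
|z\varphi_k(z)-\varphi_k(1)|+|\varphi_k^*(z)-\varphi_k(1)|\le C\min\{(k+1)^{1-d}|\lambda|,\ |\lambda|^d\}.\tag{A.1}
$$

With $L$ the lag operator, define $X_{tk}=\varphi_k(L)u_{t-1}$ for $0\le k<p$, and $e_t=\varphi_p^*(L)u_t$. Then $X_t$ spans the $p$ lags, $e_t$ is the standardized regression error, and $(X_t',e_t)'\sim\mathcal N(0,I)$.

Construct $u=u^\flat+u^\sharp$ from independent stationary Gaussian processes with spectral densities
$$
f^\flat=h\min(w,p^{2d}),\qquad f^\sharp=f-f^\flat .
$$
Split $X_t$, $e_t$ and $g_k$ accordingly into *flat* and *sharp* parts. Put $b_k=\{(p+1)/(k+1)\}^d$ and $s(\lambda)=(p|\lambda|)^{-2d}1\{|\lambda|\le2/p\}$. By Lemma A.1, for $k\le p$,
$$
g_k^\flat\le Cb_k^2,\qquad g_k^\sharp\le Cb_k^2s,\qquad b_p=1,\qquad \sum_{k<p}b_k^2\le Cp.\tag{A.2}
$$

Let $\gamma_n=n_1/n$ and $\psi_t=(1\{t\le n_1\}-\gamma_n)/\sqrt{\gamma_n(1-\gamma_n)}$, so that $\sum\psi_t=0$ and $\sum\psi_t^2=n$. Let $c_t$ be $\psi_t$ or the indicator of $J_1$, $J_2$ or the whole sample. Then
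$$
F(\lambda):=n^{-1}\Big|\sum c_te^{it\lambda}\Big|^2\le Cn(1+n|\lambda|)^{-2}.
$$
The convolution of $F$ with $|\lambda|^{-2d}$ is at most $C(|\lambda|+1/n)^{-2d}$. Hence
$$
\int s\le \frac Cp,\qquad \int Fs\le C\Big(\frac np\Big)^{2d},\qquad \iint F(\lambda-\nu)s(\lambda)s(\nu)\le \frac{C\rho_n}p.\tag{A.3}
$$

For each $n$, all the Gaussian variables involved are linear in one finite standard normal vector $\xi$. If $v_t$ and $\tilde v_t$ have spectral densities $f_v$ and $f_{\tilde v}$, then $n^{-1/2}\sum c_tv_t\tilde v_t=\xi'A\xi$ for a symmetric $A$. This form has variance $2\|A\|_F^2$, and
$$
\|A\|^2\le \frac Cn\sup f_v\,\sup f_{\tilde v},\qquad 
\|A\|_F^2\le\iint F(\lambda-\nu)f_v(\lambda)f_{\tilde v}(\nu)\le C\sup f_v\cdot E\tilde v_t^2.\tag{A.4}
$$
The first bound holds because a Toeplitz covariance matrix has norm at most the supremum of its spectral density. The second follows by computing the Frobenius norm before symmetrizing.

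Apply this to the series with indices $j,k\le p$, where index $p$ stands for $e_t$. The variance of the form is at most
$$
Cb_j^2b_k^2/p\quad(\text{flat}\times\text{sharp}),\qquad Cb_j^2b_k^2\rho_n/p\quad(\text{sharp}\times\text{sharp}).\tag{A.5}
$$
Similarly, a weighted mean $n^{-1}\sum c_tv_t$ of the $k$th series has variance at most
$$
Cb_k^2/n\quad(\text{flat}),\qquad Cb_k^2(n/p)^{2d}/n\quad(\text{sharp}).\tag{A.6}
$$

For $J$ equal to $J_1$, $J_2$ or the whole sample, let $S_J$ and $D_J$ be the centered versions of
$$
|J|^{-1/2}\sum_{t\in J}X_t^\flat e_t^\flat\qquad\text{and}\qquad|J|^{-1}\sum_{t\in J}X_t^\flat X_t^{\flat\prime}.
$$
Also let $S_\psi=n^{-1/2}\sum\psi_tX_t^\flat e_t^\flat$, which has mean zero.

**Lemma A.2.** *Let $(S,D)=(S_J,D_J)$. Let the vector $R$ and the symmetric matrix $T$ be polynomials in $\xi$ of degree at most two. Suppose that $\|R\|_2^2\le\varrho_n$, $E(S'R)=o(\sqrt p)$, $\|T\|_2\to0$ and $\|E(TS)\|\to0$. Then $\|S\|^2=O_p(p)$, $\|D+T\|=o_p(1)$ and*
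$$
(S+R)'(I+D+T)^{-1}(S+R)=\|S\|^2+\|R\|^2+o_p(\sqrt p+\varrho_n).
$$

**Lemma A.3.** *We have $E\|S_\psi\|^2=p+2p\Delta_p\{1+o(1)\}+o(\sqrt p)$, and*
$$
N_n:=(\|S_\psi\|^2-E\|S_\psi\|^2)/\sqrt{2p}\overset d\to\mathcal N(0,1).
$$

### A.2 Proof of Theorems 3.1, 3.2 and 5.1

Steps 1–4 are under $\mathcal H_0$.

*Step 1: least squares algebra.* Replacing $y_t$ by $e_t$ and its lags by $X_t$ divides every residual sum of squares by $\sigma_p^2$, so we make this replacement. For $i=1,2$, let $\hat S_i$ be $|J_i|^{1/2}$ times the sample covariance of $X_t$ and $e_t$ over $J_i$. Let $I+\hat D_i$ be the sample covariance matrix of $X_t$ there. With $\Xi_n=n^{-1/2}\sum\psi_tX_t$ and $Y_n=n^{-1/2}\sum\psi_te_t$, put
$$
\begin{aligned}
\hat S_3&=\gamma_n^{1/2}\hat S_1+(1-\gamma_n)^{1/2}\hat S_2,&\hat D_3&=\gamma_n\hat D_1+(1-\gamma_n)\hat D_2,\\
\hat S_4&=\hat S_3+n^{-1/2}\Xi_nY_n,&\hat D_4&=\hat D_3+n^{-1}\Xi_n\Xi_n'.
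\end{aligned}
$$
Indices 3 and 4 give the within-regime and the total moments. Writing $q_i=\hat S_i'(I+\hat D_i)^{-1}\hat S_i$, we have
$$
RSS_s-RSS_u=q_1+q_2-q_3,\qquad RSS_r-RSS_s=Y_n^2+q_3-q_4.\tag{A.7}
$$

*Step 2: the conditions of Lemma A.2.* Let $(S_i,D_i)$ be the flat statistics for $J_i$ when $i=1,2$, and for the whole sample when $i=3,4$. Put $R_i=\hat S_i-S_i$ and $T_i=\hat D_i-D_i$.

Because $EX_te_t=0$ and $EX_tX_t'=I$, these remainders consist of centered sums of products with a sharp factor, together with products of two weighted means. Summing (A.5) and (A.6) over coordinates, and using Gaussian fourth moments for the products of means, gives
$$
\|R_i\|_2^2\le C\{\rho_n+(n/p)^{4d-1}\}\le C\rho_n,\qquad \|T_i\|_2^2\le C\{\rho_np/n+(p/n)^{2-4d}\}\to0 .
$$

Constants and terms with a sharp factor are uncorrelated with $S_i$, since $u^\sharp$ is centered and independent of $u^\flat$. Only the products of two flat means remain. These have $\|\cdot\|_2$ norm $O(\sqrt{p/n})$ in $R_i$ and $O(p/n)$ in $T_i$. By (A.4), $\|S_i\|_2\le C\sqrt p$. Hence $E(S_i'R_i)=O(p/\sqrt n)$ and $\|E(T_iS_i)\|=O(p^{3/2}/n)$, and Lemma A.2 applies.

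Set $R_\psi=(1-\gamma_n)^{1/2}R_1-\gamma_n^{1/2}R_2$. The same combination of $S_1$ and $S_2$ equals $S_\psi$. As this combination is orthogonal to the one defining index 3,
$$
q_1+q_2-q_3=\|S_\psi\|^2+\|R_\psi\|^2+o_p(\sqrt p+\rho_n).\tag{A.8}
$$
Also $S_3=S_4$ and $\rho_n=o(\sqrt p+(n/p)^{2d})$. Therefore
$$
RSS_r-RSS_u=\|S_\psi\|^2+Y_n^2+o_p\big(\sqrt p+(n/p)^{2d}\big).\tag{A.9}
$$

For the denominator, $g_p\le C(1+s)$ and (A.3) give
$$
n^{-1}\sum_{t,t'}(Ee_te_{t'})^2\le C(1+\rho_n/p).\tag{A.10}
$$
Combining this with (A.6) and $q_i=O_p(p+\rho_n)$,
$$
RSS_u/n=1+O_p\Big(\sqrt{(1+\rho_n/p)/n}+\{p+(n/p)^{2d}\}/n\Big)=1+o_p(p^{-1/2}).
$$
Dividing by it therefore does not affect the claimed expansions.

*Step 3: the intercept.* If $d=0$, then $Y_n=O_p(1)$, and any independent standard normal $Z_n$ will do. Let $d>0$. By (A.1), the series
$$
\tilde X_{tk}=X_{tk}^\sharp-\varphi_k(1)u_t^\sharp,\qquad \tilde e_t=e_t^\sharp-\varphi_p(1)u_t^\sharp
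$$
have spectral densities bounded by $C$. Thus $Y_n=\varphi_p(1)n^{-1/2}\sum\psi_tu_t^\sharp+O_p(1)$. Let $Z_n$ be $\sum\psi_tu_t^\sharp$ divided by its standard deviation. It is standard normal and independent of $N_n$.

Fractional noise has autocovariances asymptotic to $\Gamma(1-2d)k^{2d-1}/\{\Gamma(d)\Gamma(1-d)\}$ (Hosking, 1981). Summing them over $J_1$, $J_2$ and their union gives, for $c_t=\psi_t$,
$$
\int Fw\sim\frac{\gamma^{2d}+(1-\gamma)^{2d}-1}{c_d(1+2d)\Gamma(1+d)}\,n^{2d}.
$$
Since $h$ is continuous and $f^\flat\le Cp^{2d}=o(n^{2d})$, we have $\int Ff^\sharp\sim h(0)\int Fw$. Lemma A.1(iii) now yields
$$
Y_n=\kappa^{1/2}(n/p)^dZ_n\{1+o(1)\}+O_p(1).
$$
With (A.9) and Lemma A.3, this proves Theorem 3.1.

*Step 4: the slopes.* Let
$$
\Lambda_n=\Big\|n^{-1/2}\sum\psi_t(X_t^\sharp-\bar X^\sharp)(e_t^\sharp-\bar e^\sharp)\Big\|^2,
$$
where bars denote means over the regime containing $t$. It depends on $u^\sharp$ only. By (A.5), (A.6) and $\sum\psi_t=0$, we have $\|R_\psi\|=\Lambda_n^{1/2}+O_p(1)$. Together with (A.8) and Lemma A.3, this gives the expansion in Theorem 5.1.

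Now let $d>1/4$. The series $\tilde X_t$ and $\tilde e_t$ obey the flat bounds in (A.2), and $\varphi_k(1)u_t^\sharp$ obeys the sharp bound. The same estimates, which do not need independence, therefore give
$$
\Lambda_n^{1/2}=\Big\{n\gamma_n(1-\gamma_n)\varphi_p(1)^2\sum_{k<p}\varphi_k(1)^2\Big\}^{1/2}|V_1-V_2|+O_p(1),
$$
where $V_i$ is the sample variance of $u^\sharp$ over $J_i$. By Lemma A.1(iii), the expression in braces is asymptotic to $c_d^4\gamma(1-\gamma)np^{1-4d}/\{(1-2d)h(0)^2\}$.

We finish by the spectral rescaling of Dobrushin and Major (1979). Let $B$ be Hermitian Gaussian white noise on $\mathbb R$ with $E|B(dx)|^2=dx/2\pi$. In law,
$$
n^{1/2-d}u_t^\sharp=\int_{\mathbb R}e^{itx/n}m_n(x)B(dx),\qquad m_n(x)^2=n^{-2d}f^\sharp(x/n)1\{|x|\le\pi n\}.
$$
Here $m_n\le C|x|^{-d}$ and $m_n(x)\to h(0)^{1/2}|x|^{-d}$. The average of $e^{itx/n}$ over $J_i$ is at most $C/(1+|x|)$ in modulus for $|x|\le\pi n$. It converges to $\theta_i(x)$, the average of $e^{irx}$ over $r\in[0,\gamma]$ for $i=1$ and over $r\in[\gamma,1]$ for $i=2$.

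The function $(1+|x+x'|)^{-2}|xx'|^{-2d}$ is integrable for $1/4<d<1/2$. Dominated convergence of the Wiener–Itô kernels then gives $n^{1-2d}(V_1-V_2)\overset d\to h(0)\mathcal R$, where
$$
\mathcal R=\iint_{\mathbb R^2}\frac{(\theta_1-\theta_2)(x+x')}{|xx'|^d}B(dx)B(dx')-\Big(\int_{\mathbb R}\frac{\theta_1(x)}{|x|^d}B(dx)\Big)^2+\Big(\int_{\mathbb R}\frac{\theta_2(x)}{|x|^d}B(dx)\Big)^2.\tag{A.11}
$$
The second-chaos kernel of $\mathcal R$, multiplied by $|xx'|^d$, tends to $(\theta_1-\theta_2)(c)$ along the line $x+x'=c$. It is therefore nonzero. So $\mathcal R$ is a constant plus a nontrivial weighted sum of independent centered chi-squares, and its law is continuous.

*Step 5: local alternatives.* Under $\mathcal H_\ell$, $\mu_n^2\le Cp^{1/2+2d}/n$. Applying the filters to $y$ instead of $u$ adds $\mu_n\varphi_k(1)1\{t>n_1\}+\dot X_{tk}$ to $X_{tk}$, and $\mu_n\varphi_p(1)1\{t>n_1\}+\dot e_t$ to $e_t$.

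The dotted sequences vanish outside $n_1<t\le n_1+p$. They are $\mu_n$ times the coefficients of $\{z\varphi_k(z)-\varphi_k(1)\}/(1-z)$ and $\{\varphi_p^*(z)-\varphi_p(1)\}/(1-z)$. Parseval's identity and (A.1) give
$$
\sum_t\|\dot X_t\|^2\le C\mu_n^2p^{2-2d}\le Cp^{5/2}/n,\qquad \sum_t\dot e_t^2\le C\mu_n^2p^{1-2d}\le Cp^{3/2}/n .
$$

Only the dotted terms affect within-regime moments. By Cauchy–Schwarz over these $p$ dates, they change $R_2$ by a term of mean square $O(p^{7/2}/n^2)=o(\sqrt p)$. They change $T_2$ by a term of mean square $O(p^{9/2}/n^3)=o(1)$. Both changes are affine in $\xi$, hence uncorrelated with every $S_i$. The sample variance of $e_t$ changes by $o_p(n^{-1/2})$. So (A.8), the estimate for $RSS_u/n$ and Theorem 5.1 remain valid.

Finally, $Y_n$ is shifted by $-\tau_n\{1+o(1)\}+o(1)$, and $\Xi_n$ by a nonrandom vector of squared length $O(p^{3/2})=o(n)$. Thus $E\|\Xi_n\|^2/n\to0$ and $EY_n^2=O(\sqrt p+(n/p)^{2d})$. It follows that $\|T_4\|_2\to0$ and $\|R_4\|_2^2=o(\sqrt p+(n/p)^{2d})$, while the correlations with $S_4$ are unchanged. Hence (A.9) persists, and Step 3 gives Theorem 3.2. ∎

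### A.3 Proofs of the corollaries and propositions

*Proof of Corollaries 3.1 and 5.1.* Pass to a subsequence on which $\sqrt{2p}\,\Delta_p\to a$ and $\kappa(n/p)^{2d}/\sqrt{2p}\to b$, with $a,b\in[0,\infty]$. If either limit is infinite, $\mathcal Q_n\to\infty$ in probability. Otherwise $\mathcal Q_n\overset d\to N+a+bZ^2$, and the rejection probability exceeds the nominal level unless $a=b=0$. For the slope test use $\rho_n$ in place of $(n/p)^{2d}$ and, when $d>1/4$, the fact that $\mathcal R\ne0$ almost surely. ∎

*Proof of Proposition 3.1.* (i) Let $\ell(x)=x-1-\log x$, and let a superscript 0 denote the case $h\equiv1$. Any positive trigonometric polynomial $P$ of degree at most $p$ equals $|a|^2$ for a polynomial $a$ without zeros in the closed disc. Then $\int Pf\ge|a(0)|^2\sigma_p^2$ and $\int\log(Pf)=\log(|a(0)|^2\sigma^2)$, so $\Delta_p\le\int\ell(Pf)$.

Take $k=[p/2]$, and let $P$ be $|\varphi_k^0|^2$ times the $k$th Fejér mean of $1/h$. Then $Pf=g_k^0v$ with $v=1+O(k^{-\alpha})$, and
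$$
\ell(g_k^0v)=\ell(g_k^0)+\ell(v)+(g_k^0-1)(v-1).
$$
The partial autocorrelations of fractional noise are $d/(j-d)$, so $\int\ell(g_k^0)=\Delta_k^0=O(1/k)$. Pinsker's inequality gives $\int|g_k^0-1|=O(k^{-1/2})$, and (i) follows.

(ii) Here $g_p\to1$ uniformly, so $\Delta_p\asymp\int(|\varphi_p|^2-1/h)^2$. As $|\varphi_p|^2$ has degree $p$, this is at least $\frac12\sum_{2^j>p}2^{-2j\alpha}$. The upper bound is (i).

(iii) By Lemma A.1(i), $g_p\ge2$ on an interval of length $1/(Cp)$. ∎

*Proof of Proposition 4.1.* Put $x_t=(1,X_t')'$. In regime $i$, let $\hat M_i$, $\tilde\Omega_i$ and $\hat\Omega_i$ be the averages of $x_tx_t'$, $x_tx_t'e_t^2$ and $x_tx_t'\hat e_t^2$, where $\hat e_t$ is the residual. Step 2 and (A.6) give $\|\hat M_i-I\|=o_p(1)$. Let
$$
\epsilon_n=\log n\,\big[p\{p+(n/p)^{2d}\}/n\big]^{1/2}\to0 .
$$

Each entry of $x_tx_t'(e_t^2-1)$ is a sum of at most two Wick products, each containing $e_t$ twice. Its average therefore has variance at most $Cn^{-2}\sum_{t,t'}(Ee_te_{t'})^2$. By (A.10), $\|\tilde\Omega_i-\hat M_i\|_F=O_p(\epsilon_n)$.

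Next, $\max_t\|x_t\|^2=O_p(p+\log n)$ and $\max_te_t^2=O_p(\log n)$. The coefficient estimates have squared error $O_p(\{p+(n/p)^{2d}\}/n)$. Thus $\max_t|\hat e_t^2-e_t^2|=O_p(\epsilon_n)$, and $\|\hat\Omega_i-\hat M_i\|=O_p(\epsilon_n)$.

By the ordering of positive definite matrices, the ratio of the two Wald statistics is $1+O_p(\epsilon_n)+o_p(p^{-1/2})$. This suffices, since $p\epsilon_n=o(\sqrt p+(n/p)^{2d})$. ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma A.1

Asymptotics of this kind are classical, see Szegő (1975, Chapter XII) and Badkov (1983). We give a proof by the integral equation method of Bernstein and Szegő. If $|\varphi_j|\le C\omega_j$ for all $j$, the Christoffel–Darboux formula and Cauchy–Schwarz give, on the circle,
$$
|K_k(z,\zeta)|\le C\omega_k(z)\omega_k(\zeta)\min(k,|z-\zeta|^{-1}).\tag{B.1}
$$

*Step 1: $h\equiv1$.* If $d=0$, then $a_k^0=1$. If $d>0$, write $(1-z)^d=\sum\pi_jz^j$ and $\bar\pi_k=\sum_{j\le k}\pi_j$. Then $\pi_j<0$ for $j\ge1$, and $\bar\pi_k$ decreases to zero at rate $k^{-d}$. Hosking (1981) shows that
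$$
a_k^0(z)=\sum_{j=0}^k\pi_j\frac{\bar\pi_{k-j}}{\bar\pi_k}z^j,\qquad a_k^0(z)=a_{k-1}^0(z)-\frac d{k-d}z^ka_{k-1}^0(1/z).
$$
The recursion gives $a_k^0(1)=\prod_{j\le k}(j-2d)/(j-d)\sim c_dk^{-d}$. It also gives $a_{k\pm l}^0/a_k^0=1+O(l/k)$ on the circle for $l\le k/2$.

The signs of the coefficients give $|a_k^0(z)|\ge a_k^0(1)$ and
$$
|a_k^0(z)-(1-z)^d|\le\sum_{j\le k}|\pi_j|\Big(\frac{\bar\pi_{k-j}}{\bar\pi_k}-1\Big)+\sum_{j>k}|\pi_j|=2\bar\pi_k-a_k^0(1).
$$
Hence $|a_k^0|\asymp\omega_k$, and (ii), (iii) and (B.1) hold when $h\equiv1$.

*Step 2: general $h$.* Let $H$ be the outer function with $|H|^2=h$ and $H(0)=\sigma$. By Privalov's theorem, $H$ and $1/H$ are Hölder of order $1/6$. Put $l=[\sqrt k]$, and let $Q_1,Q_2$ be the $l$th Fejér means of $\sigma/H$ and $H$. Their uniform errors are $O(l^{-1/6})$ (Zygmund, 2002, Chapter III), and $Q_1(0)=1$.

Define $v=a_k-Q_1a_{k-l}^0$, which lies in the span $\mathcal L$ of $z,\dots,z^k$. Since $a_k$ is orthogonal to $\mathcal L$ in $L^2(f)$,
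$$
\int|v|^2f=\int|Q_1a_{k-l}^0|^2f-\sigma_k^2\to0 .
$$

Let $\Pi$ be the projection onto $\mathcal L$ in $L^2(w)$. Its kernel is $z\bar\zeta K_k^0(z,\zeta)$. Write $\|v\|_*=\sup|v|/\omega_k$. The function $\omega_k^2w$ is at most $C$ plus a function with integral $O(1/k)$, so (B.1) shows that $\Pi$ has $\|\cdot\|_*$ norm $O(\log k)$.

Orthogonality gives $\Pi(ha_k)=0$ and $\Pi(\bar Q_2a_{k+l}^0)=0$. Moreover,
$$
\|hQ_1a_{k-l}^0-\sigma\bar Q_2a_{k+l}^0\|_*=O(k^{-1/12}).
$$
Thus $\|\Pi(hv)\|_*\to0$. Now use the identity
$$
h(z)v(z)-\Pi(hv)(z)=\int z\bar\zeta K_k^0(z,\zeta)\{h(z)-h(\zeta)\}v(\zeta)w(\zeta).
$$
Splitting the integral at $|z-\zeta|=\delta$ and applying (B.1) yields
$$
\|v\|_*\le C\delta^{1/6}\|v\|_*+C\delta^{-1}\Big(\int|v|^2w\Big)^{1/2}+o(1).
$$
A small fixed $\delta$ gives $\|v\|_*\to0$. Therefore $a_k=(\sigma/H)a_k^0\{1+o(1)\}$ uniformly. This proves (ii), (iii) and the two-sided bound in (i), the finitely many small $k$ being covered by the absence of zeros on the circle.

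*Step 3: the derivative.* Let $F_k\le Ck(1+k|\nu|)^{-2}$ be the Fejér kernel. Comparing Fourier coefficients shows that
$$
\frac d{d\lambda}\varphi_k(e^{i\lambda})=2k\int\varphi_k(e^{i(\lambda+\nu)})\sin(k\nu)F_k(\nu).
$$
Since $\omega_k(\lambda+\nu)\le\omega_k(\lambda)\{1+(k+1)|\nu|\}^d$, the right side is at most $Ck\omega_k(\lambda)$ in modulus. ∎

### B.2 A product inequality

The following is a form of the product formula for Wiener chaos.

**Lemma B.1.** *Let $U_j=\xi'A_j\xi-\operatorname{tr}A_j$ with $A_j$ symmetric, and let $\beta^2=\|\operatorname{cov}(U)\|+\sum_j\|A_j\|^2$. If the entries of $V$ are polynomials in $\xi$ of degree at most four, then*
$$
\Big\|U'V-\sum_j\operatorname{tr}(A_j\nabla^2V_j)\Big\|_2\le C\beta\|V\|_2 .
$$
*In particular, if their degree is at most two, then $\operatorname{var}(U'V)\le C\beta^2\|V\|_2^2$.*

*Proof.* Let $\delta_a=\xi_a-\partial_a$. As operators,
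$$
\xi_a\xi_b-1\{a=b\}=\delta_a\delta_b+\delta_a\partial_b+\delta_b\partial_a+\partial_a\partial_b .
$$
The expression inside the norm is therefore
$$
\sum_{a,b}\delta_a\delta_b\Big(\sum_jV_jA_j\Big)_{ab}+2\sum_a\delta_a\Big(\sum_jA_j\nabla V_j\Big)_a .
$$
On polynomials of bounded degree, the gradient and its adjoint $v\mapsto\sum\delta_av_a$ are bounded in $L^2$ with dimension-free constants, as the Hermite expansion shows. It remains to note that
$$
\Big\|\sum V_jA_j\Big\|_F^2=\tfrac12V'\operatorname{cov}(U)V,\qquad \Big\|\sum A_j\nabla V_j\Big\|^2\le\sum\|A_j\|^2\sum\|\nabla V_j\|^2. \qquad∎
$$

### B.3 Proof of Lemma A.2

Let $A_k$ and $B_{jk}$ be the symmetric matrices of the centered quadratic forms $S_k$ and $D_{jk}$. For unit vectors $v$ we have $\operatorname{var}(v'X_t^\flat)\le1$. So (A.2) and (A.4) give
$$
\|A_k\|\le\frac{Cb_k}{\sqrt n},\qquad\Big\|\sum_kv_kA_k\Big\|_F\le C,\tag{B.2}
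$$
$$
\|B_{jk}\|\le\frac{Cb_jb_k}n,\qquad\Big\|\sum_kv_kB_{jk}\Big\|_F\le\frac{Cb_j}{\sqrt n}.\tag{B.3}
$$
Hence $\Sigma=\operatorname{cov}(S)$ has bounded norm, and Lemma B.1 applies to $U=S$ with $\beta\le C$.

The second bound in (B.3) gives $E\|Dv\|^2\le Cp/n$ and $\|D\|_2^2\le Cp^2/n$. By Cauchy–Schwarz, $\|E(DS)\|\le\sup_v\|Dv\|_2\|S\|_2\le Cp/\sqrt n$. Applying Lemma B.1 with $V$ equal to each row of $D$ yields
$$
\|DS\|_2^2\le Cp^2/n=o(\sqrt p).\tag{B.4}
$$
In the same way $\|TS\|_2\to0$, and $S'R=E(S'R)+O_p(\varrho_n^{1/2})$.

*The norm of $D$.* Take $U$ and $V$ in Lemma B.1 to be rows $j$ and $k$ of $D$. By (B.3), $\beta^2\le Cb_j^2/n$. Summing over $j$ and $k$,
$$
\|D^2-ED^2\|_2^2\le C(p/n)\|D\|_2^2\le Cp^3/n^2\to0 .
$$
Also $\|ED^2\|\le Cp/n$. Thus $\hat D=D+T$ has $\|\hat D\|=o_p(1)$.

*The cubic term.* Lemma B.1 with $V=DS$, together with (B.4), gives
$$
S'DS=S'E(DS)+\operatorname{tr}(\Sigma D)+8\sum_{j,k}\xi'A_kA_jB_{jk}\xi+O_p(p/\sqrt n).
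$$
The first term is $O_p(p/\sqrt n)$. The second has mean zero and variance at most
$$
C\|\Sigma\|^2n^{-2}\sum_{j,k}\sum_{t,t'}\big(EX_{tj}^\flat X_{t'k}^\flat\big)^2\le Cp^2/n,
$$
because the sum over $t$ is at most $\sup g_j^\flat$. For the third,
$$
E|\xi'A_kA_jB_{jk}\xi|\le\|A_j\|\,\|A_k\|_F\,\|B_{jk}\|_F\le Cb_j^2/n,
$$
so its total is $O_p(p^2/n)$. Hence $S'DS=o_p(\sqrt p)$. Also $|S'TS|\le\|S\|\|TS\|=o_p(\sqrt p)$.

Finally, with $M=(I+\hat D)^{-1}$,
$$
(S+R)'M(S+R)=\|S+R\|^2-S'\hat DS+S'\hat DM\hat DS-2R'M\hat DS-R'\hat DMR .
$$
The last four terms and $S'R$ are all $o_p(\sqrt p+\varrho_n)$. ∎

### B.4 Proof of Lemma A.3

Write $S=S_\psi$ and $\Sigma=\operatorname{cov}(S)$, and take $c_t=\psi_t$, so that $\int F=1$. The bounds (B.2) hold for this $S$ as well.

*The mean.* Let $G=\sum_{k<p}g_k$ and $g=g_p$. The cross-spectrum of $X^\flat_{tk}$ and $e^\flat_t$ is $\chi_k(\lambda)=\bar z\varphi_k(\bar z)\varphi_p^*(z)f^\flat(\lambda)$. The Gaussian fourth moment formula gives
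$$
\operatorname{tr}\Sigma=\iint F(\lambda-\nu)\Big\{G^\flat(\lambda)g^\flat(\nu)+\sum_{k<p}\chi_k(\lambda)\chi_k(\nu)\Big\}.
$$
The $\varphi_k$ have real coefficients and $\omega_p^2f^\flat\le C$. So (B.1) bounds the sum over $k$ by $C\min(p,|1-e^{i(\lambda+\nu)}|^{-1})$, and its contribution is $O(\log p)$.

The function $\min(w,p^{2d})$ has logarithmic derivative $O(p)$. With Lemma A.1(i), this gives
$$
|g_k^\flat(\lambda+\delta)-g_k^\flat(\lambda)|\le Cb_k^2\eta(\delta),\qquad \eta(\delta)=|\delta|^{1/6}+\min(1,p|\delta|).
$$
As $F$ is even, the first part of $\operatorname{tr}\Sigma$ differs from $\int G^\flat g^\flat$ by
$$
\frac12\Big|\iint F(\lambda-\nu)\{G^\flat(\lambda)-G^\flat(\nu)\}\{g^\flat(\lambda)-g^\flat(\nu)\}\Big|\le Cp\int F\eta^2\le Cp\Big(n^{-1/3}+\frac pn\Big).
$$
This is $o(\sqrt p)$ by Assumption 2.

Put $\Psi=K_p(z,z)/|\varphi_p(z)|^2=G/g$, so that $G^\flat=\Psi g^\flat$ and $\Psi\le Cp$. Orthonormality for the weight $|\varphi_p|^{-2}$ gives $\int\Psi=p$. Also $\int\Psi g^\flat=p-\int G^\sharp=p+O(1)$. Therefore
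$$
\int G^\flat g^\flat=p+\int\Psi(g^\flat-1)^2+O(1).
$$

The band $|\lambda|\le p^{-3/4}$ contributes $O(p^{1/4})$ to the last integral. It also contributes $O(p^{1/4})$ to $p\Delta_p=p\int(g-1-\log g)$, because $C^{-1}\le g\le C(1+s)$.

Outside this band, $g^\flat=g\to1$ uniformly, so $(g-1)^2=\{2+o(1)\}(g-1-\log g)$. Moreover $\Psi/p\to1$ uniformly there: for any $\epsilon>0$, the terms $g_k$ with $k\ge\epsilon p$ tend to one, and the others sum to at most $Cp\epsilon^{1-2d}$. This proves the formula for the mean.

*The covariance.* Let $\varepsilon_t$ be the standardized innovation of $u_t$. The martingale sum $S^\circ=n^{-1/2}\sum\psi_tX_t\varepsilon_t$ has covariance $I$, and
$$
S-S^\circ=n^{-1/2}\sum\psi_t\{X_t^\flat(e_t^\flat-\varepsilon_t)-X_t^\sharp\varepsilon_t\}.
$$
We have $E(e_t-\varepsilon_t)^2=2(1-\sigma/\sigma_p)\to0$ and $E(e_t^\sharp)^2\le C/p$. So (A.4) gives $\|S-S^\circ\|_2^2=o(p)$. The trace norm of $\Sigma-I$ is thus at most $\|S-S^\circ\|_2(\|S\|_2+\|S^\circ\|_2)=o(p)$. Lemma B.1 gives $\operatorname{var}\|S\|^2\le Cp$. Together these imply $E|S'\Sigma S-p|=o(p)$.

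*Normality.* We use the Malliavin–Stein method of Nourdin and Peccati (2009). Let $\Theta_{jk}=2\xi'A_jA_k\xi$, so that $E\Theta=\Sigma$. For continuously differentiable $\phi$ with $|\phi|,|\phi'|\le1$, Gaussian integration by parts gives
$$
E\{N_n\phi(N_n)-\phi'(N_n)\}=E\Big\{\frac{\operatorname{tr}(\Theta-\Sigma)}{\sqrt{2p}}\phi(N_n)\Big\}+E\Big\{\Big(\frac{S'\Theta S}p-1\Big)\phi'(N_n)\Big\}.
$$
By (B.2),
$$
\|\operatorname{tr}(\Theta-\Sigma)\|_2\le C\sum_j\|A_j\|\|A_j\|_F\le Cp/\sqrt n=o(\sqrt p).
$$
Again by (B.2), the matrix $\Theta-\Sigma$ satisfies the second bound in (B.3), which is all that the proof of (B.4) used about $D$. Hence
$$
E|S'(\Theta-\Sigma)S|\le\|S\|_2\|(\Theta-\Sigma)S\|_2\le Cp^{3/2}/\sqrt n=o(p).
$$
Both expectations tend to zero uniformly in $\phi$, and Stein's lemma gives $N_n\overset d\to\mathcal N(0,1)$. ∎

## References

Badkov, V. M. (1983). Uniform asymptotic representations of orthogonal polynomials. *Trudy Mat. Inst. Steklov.* 164.

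Berk, K. N. (1974). Consistent autoregressive spectral estimates. *Annals of Statistics* 2, 489–502.

Chang, Y. and J. Y. Park (2002). On the asymptotics of ADF tests for unit roots. *Econometric Reviews* 21, 431–447.

Chow, G. C. (1960). Tests of equality between sets of coefficients in two linear regressions. *Econometrica* 28, 591–605.

de Jong, R. M. and H. J. Bierens (1994). On the limit behavior of a chi-square type test if the number of conditional moments tested approaches infinity. *Econometric Theory* 10, 70–90.

Dobrushin, R. L. and P. Major (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. *Z. Wahrsch. Verw. Gebiete* 50, 27–52.

Gupta, A. and M. H. Seo (2023). Robust inference on infinite and growing dimensional time-series regression. *Econometrica* 91, 1333–1361. arXiv:1911.08637.

Gupta, A. and M. H. Seo (2025). Optimal break tests for large linear time series models. arXiv:2510.12262.

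Hidalgo, J. and P. M. Robinson (1996). Testing for structural change in a long-memory environment. *Journal of Econometrics* 70, 159–174.

Hong, Y. and H. White (1995). Consistent specification testing via nonparametric series regression. *Econometrica* 63, 1133–1159.

Hosking, J. R. M. (1981). Fractional differencing. *Biometrika* 68, 165–176.

Koenker, R. (1988). Asymptotic theory and econometric practice. *Journal of Applied Econometrics* 3, 139–147.

Krämer, W. and P. Sibbertsen (2002). Testing for structural changes in the presence of long memory. *International Journal of Business and Economics* 1, 235–242.

Kuan, C.-M. and C.-C. Hsu (1998). Change-point estimation of fractionally integrated processes. *Journal of Time Series Analysis* 19, 693–708.

Lee, D. and P. Schmidt (1996). On the power of the KPSS test of stationarity against fractionally-integrated alternatives. *Journal of Econometrics* 73, 285–302.

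Nourdin, I. and G. Peccati (2009). Stein's method on Wiener chaos. *Probability Theory and Related Fields* 145, 75–118.

Paparoditis, E. and D. N. Politis (2018). The asymptotic size and power of the augmented Dickey–Fuller test for a unit root. *Econometric Reviews* 37, 955–973.

Poskitt, D. S. (2007). Autoregressive approximation in nonstandard situations: the fractionally integrated and non-invertible cases. *Annals of the Institute of Statistical Mathematics* 59, 697–725.

Shao, X. (2011). A simple test of changes in mean in the possible presence of long-range dependence. *Journal of Time Series Analysis* 32, 598–606.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Zygmund, A. (2002). *Trigonometric Series*, 3rd ed. Cambridge University Press.
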